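# Which $k$ Should You Ask? The Exact Power of Convex Surrogates for Deferring to a Committee

Claude

*Autonomous unpublished manuscript*

## Abstract

*Top-$k$ Learning-to-Defer* trains one ranking of $J$ experts with one convex loss and reuses it for every $k$. Its guarantees concern the sum of the experts' individual costs, but a committee is judged by its aggregated answer. We determine what convex surrogates can guarantee for that answer when experts are arbitrarily correlated.

For every aggregation rule with diminishing returns, including best-of-$k$, we construct a single convex loss with $O(\delta^{-1}J\log(J/\delta))$ outputs. Up to $O(\delta)$, the first $m$ experts of its ranking obtain a fraction $1-e^{-m/k}$ of the value of the best committee of size $k$, simultaneously for all $m$ and $k$. The bound is linear in the surrogate excess risk, and the same scores determine how many experts to consult.

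This curve is optimal. For a suitable rule in the class, improving it by a constant requires $(J/k)^{\Omega(k)}$ outputs, a fixed power of the number of committees. For best-of-$k$ itself, the curve is asymptotically optimal below cubic dimension. For majority vote, every convex surrogate of polynomial dimension can be driven to chance accuracy although a nearly perfect committee exists. The lower bounds use no complexity assumption and allow arbitrary decoders.

## 1 Introduction

In Learning-to-Defer (L2D), a model decides which external experts should handle a query and pays for each consultation (Madras et al., 2018; Mozannar & Sontag, 2020). Montreuil et al. (2026a) extended this decision from one expert to $k$. A single convex loss, independent of $k$, learns to rank the experts by individual expected cost.

The value of a committee, however, depends on how its members complement each other. Three excellent radiologists who miss the same lesions add little to one another, while a weaker pathologist may catch what they all miss. An additive loss cannot see this difference. The experiments of Montreuil et al. (2026a) accordingly evaluate aggregated answers, such as the best answer or the majority answer. Their theory does not show that the ranking is good for these criteria.

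We ask whether their program can be carried out for the aggregated answer. Can one convex loss learn one ranking that selects good committees of every size, and how good can those committees be?

The contributions are: (**i**) A **$k$-independent convex surrogate** that achieves the ratio $1-e^{-m/k}$ for every rule with diminishing returns (Theorem 4.4). (**ii**) A **matching lower bound** against all convex surrogates with up to $(J/k)^{ck}$ outputs, including those designed for one $k$ (Theorem 4.6). (**iii**) **Lower bounds for best-of-$k$**, which match the curve below cubic dimension and match its order in every polynomial dimension (Theorem 4.7). (**iv**) An **impossibility theorem for majority vote** (Theorem 4.8). (**v**) A **Top-$k(x)$ rule** that needs no second training stage and has the optimal worst-case trade-off between error and fees (Theorem 5.1).

## 2 Related Work

**Learning-to-Defer.** Consistent surrogates are known for deferral to one expert (Mozannar & Sontag, 2020) and for choosing one among several (Verma et al., 2023; Mao et al., 2024; Liu et al., 2026; Montreuil et al., 2026b). Keswani et al. (2021) train systems that defer to committees. The closest work is Montreuil et al. (2026a), which proves consistency for the additive top-$k$ loss.

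**Prediction Dimension and Consistency.** Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound the number of outputs needed for exact consistency. They observe that a minimizer of a convex risk remains a minimizer on a large affine set of distributions, and our lower bounds start from this fact. Zhang (2026) obtains an exponential bound for exact consistency with the Jaccard loss. Such bounds do not exclude surrogates with very small regret. Inconsistent surrogates of low dimension are analyzed by Struminsky et al. (2018) and Nueve et al. (2024). Statistical-query arguments also limit convex relaxations, under quantitative regularity conditions (Feldman et al., 2017). We need no such conditions.

**Submodular Selection.** The curve $1-e^{-m/k}$ is the classical guarantee of greedy selection (Nemhauser et al., 1978), and Jin et al. (2021) give its counterpart with fees. Streeter & Golovin (2008) and Ross et al. (2013) learn greedy lists with losses that depend on the learner's earlier choices. Karimi et al. (2017) optimize a concave relaxation of coverage under a fixed constraint. Our loss uses the concave extension of Calinescu et al. (2007), and our analysis adapts their sampling argument. The known barriers at $1-1/e$ concern value queries (Nemhauser & Wolsey, 1978) or running time (Feige, 1998). Neither applies here, because a surrogate may inspect the whole outcome and its decoder may run for any length of time.

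**Gap.** To our knowledge, no earlier work gives a single fixed convex loss with a guarantee for complementary experts at all committee sizes, or determines the best guarantee that convex losses can have.

## 3 Preliminaries

Let $\mathcal A=\{1,\dots,J\}$ be the experts. Expert $j$ charges $\beta_j>0$, and $\beta(S)=\sum_{j\in S}\beta_j$. An example $(X,Z)$ consists of an input and an *outcome*, which contains the target and all expert answers. Experts may be stochastic and arbitrarily correlated given $X$. The outcome is observed in training, while the committee is chosen from $X$ alone.

**Convex Methods.** We allow any convex loss and any way of turning scores into decisions.

**Definition 3.1 (Convex Method).** A *convex method with $D$ outputs* consists of a nonempty convex set $\mathcal W\subseteq\mathbb R^D$, a loss $\Phi:\mathcal W\times\mathcal Z\to[0,\infty)$ that is convex in its first argument, and a decoder that maps each $w\in\mathcal W$ to a distribution on a finite set of decisions.

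Unless stated otherwise, a decision is a committee $S\subseteq\mathcal A$.

**Consistency.** The surrogate excess of a policy $\pi:\mathcal X\to\mathcal W$ is
$$\Delta_\Phi(\pi)=\mathbb E\,\Phi(\pi(X),Z)-\mathbb E\Big[\inf_{w\in\mathcal W}\mathbb E[\Phi(w,Z)\mid X]\Big].$$
For a class $\mathcal H$ that realizes every score vector at every input, this is the excess risk over $\mathcal H$ plus the minimizability gap. Upper bounds in terms of $\Delta_\Phi$ therefore have the form of $\mathcal H$-consistency bounds (Awasthi et al., 2022).

Our lower bounds use a single input, so the data distribution is a distribution $q$ of outcomes.

**Definition 3.2 (Limit Decision).** A random decision is a *limit decision at $q$* if its law is the limit of the decoded laws along a sequence $w_n$ with $\mathbb E_q\Phi(w_n,Z)\to\inf_w\mathbb E_q\Phi(w,Z)$.

A guarantee that holds as $\Delta_\Phi\to0$ must hold for every limit decision.

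## 4 Generalizing Top-$k$ Deferral to Complementary Experts

### 4.1 From Individual Costs to Committee Error

**Definition 4.1 (Committee Error).** An aggregation rule assigns an error $d(S,z)\in[0,1]$ to each committee and outcome. The *value* of $S$ is $u(S,z)=d(\emptyset,z)-d(S,z)$. The rule has *diminishing returns* if $u(\cdot,z)$ is monotone and submodular for every $z$, that is,
$$u(S\cup\{j\},z)-u(S,z)\ \ge\ u(S'\cup\{j\},z)-u(S',z)\ \ge\ 0\qquad(S\subseteq S').$$

A free base predictor can be included in $d(\emptyset,z)$. The main example is *best-of-$k$*: for individual errors $\ell_j(z)\in[0,1]$, set $d(S,z)=\min_{j\in S}\ell_j(z)$ and $d(\emptyset,z)=1$. It covers the top-$k$ accuracy and, for bounded losses, the minimum regression error of Montreuil et al. (2026a). Majority vote does not have diminishing returns.

**Remark 1.** Ranking by individual cost can lose a factor of $k$. Take $k$ types of outcome, with the first slightly more likely than the others. Let $k$ experts be correct exactly on the first type, and add one specialist for each other type. With equal fees, the $k$ individually best experts have joint accuracy about $1/k$. The best committee has accuracy $1$.

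### 4.2 A Surrogate for the Committee Error

We use one block of $J$ scores for each of a decreasing sequence of prices. Fix $\delta\in(0,1)$, write $\beta_{\min}=\min_j\beta_j$, and set
$$\lambda_l=\frac{(1-\delta)^l}{\beta_{\min}},\qquad L=\Big\lceil\frac1\delta\ln\frac{\beta(\mathcal A)}{\delta\beta_{\min}}\Big\rceil .$$

**Definition 4.2 (Price-Sweep Surrogate).** For $w=(w^1,\dots,w^L)\in\mathbb R^{JL}$, let $\Phi_\delta(w,z)=\sum_{l=1}^L\phi_{\lambda_l}(w^l,z)$, where
$$\phi_\lambda(v,z)=\max_{S\subseteq\mathcal A}\Big\{d(S,z)-\sum_jv_j\big[d(S,z)-d(S\cup\{j\},z)\big]\Big\}+\lambda\sum_j\beta_j(v_j)_+ .$$

This loss is convex, nonnegative and independent of $k$. For best-of-$k$, the maximum reduces to $J+1$ terms:
$$\max_{a\in\{1,\ell_1,\dots,\ell_J\}}\Big\{a-\sum_jv_j(a-\ell_j)_+\Big\}.$$
In classification it equals $\big(1-\sum_{j\text{ correct}}v_j\big)_+$, so $\Phi_\delta$ is a sum of penalized hinge losses.

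**Definition 4.3 (Price-Sweep Ranking).** Replace negative scores by zero and let $s_l=\sum_jw^l_j$. Partition an interval $[0,t_{\rm end})$ into consecutive intervals $I_1,\dots,I_L$ of lengths $\delta s_1,\dots,\delta s_L$. Independently for $i=1,\dots,\lceil t_{\rm end}\rceil$:

1. draw $\tau_i$ uniformly from $[i-1,i)$;
2. if $\tau_i\in I_l$, draw an expert $j_i$ with probabilities $w^l_j/s_l$.

Rank the experts by first appearance, with undrawn experts last. The first $m$ form the set $\Pi_m$.

For $t\le t_{\rm end}$, the set $S(t)=\{j_i:\tau_i<t\}$ is a prefix of the ranking. Its expected fee is at most
$$C(t)=\int_0^t\bar\beta(\tau)\,d\tau,\qquad\text{where }\bar\beta=\langle\beta,w^l\rangle/s_l\text{ on }I_l .$$
Given a budget $c\ge0$, let $S_c=S(t)$ for the $t$ with $C(t)=\min\{c,C(t_{\rm end})\}$.

### 4.3 Theoretical Guarantees

Expectations below include the randomness of the decoder.

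#### 4.3.1 One Ranking for All Committee Sizes

**Theorem 4.4 (Consistency Bound for Committees).** *Let $d$ have diminishing returns. For every distribution, every policy $\pi$, every budget $c\ge0$, and every rule $T(x)\subseteq\mathcal A$ whose fee is always at most $b>0$,*
$$\mathbb E\,u(S_c,Z)\ \ge\ \big(1-e^{-c/b}\big)\,\mathbb E\,u(T(X),Z)-3\delta-3\Delta_{\Phi_\delta}(\pi).$$

The proof is in Appendix A.1. The decoder never estimates the value of a committee. The sizes of the score blocks already encode how the optimal value changes with the price, and this determines how long to sample from each block.

With unit fees we have $C(t)=t$ and $S_m\subseteq\Pi_m$, which gives the following.

**Corollary 4.5 (Top-$k$ Deferral).** *With unit fees, $\Phi_\delta$ has $J\lceil\delta^{-1}\ln(J/\delta)\rceil$ outputs. Let $\mathrm{OPT}_k$ be the value of the Bayes-optimal rule that selects $k$ experts. For all $m,k\le J$,*
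$$\mathbb E\,u(\Pi_m,Z)\ge\big(1-e^{-m/k}\big)\mathrm{OPT}_k-3\delta-3\Delta_{\Phi_\delta}(\pi).$$

Up to the last two terms, asking $k$ experts achieves the ratio $1-1/e$. Asking $k\ln(1/\varepsilon)$ experts comes within $\varepsilon$ of the best committee of size $k$.

#### 4.3.2 Optimality Among Convex Surrogates

Regressing the value of each committee of size $k$ is convex and exactly consistent. It uses $\binom Jk\le(eJ/k)^k$ outputs. The next theorem shows that beating Corollary 4.5 requires a fixed power of this number.

**Theorem 4.6 (Optimality of the Curve).** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all $k\ge1$ and $J\ge k/c$, there is a rule with diminishing returns and $d(\emptyset,\cdot)=1$ such that every convex method with $D\le(J/k)^{ck}$ outputs admits a distribution $q$ on which*

1. *some committee of size $k$ has error at most $\varepsilon$;*
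2. *some limit decision $S$ has error at least $\mathbb E\,e^{-|S|/k}-\varepsilon$.*

The proof is in Appendices A.2 and A.3. If the method asks at most $m$ experts on average, Jensen's inequality bounds its error below by $e^{-m/k}-\varepsilon$. On the same distribution, every limit decision $\Pi_m$ of our method has error at most $e^{-m/k}+\varepsilon+3\delta$.

The competing method may depend on $k$ and $m$, and it need not produce a ranking. In the worst case, reusing one ranking for all sizes therefore costs nothing beyond what convexity already costs.

The rule in Theorem 4.6 is built for the proof. For top-$k$ accuracy itself we prove the following in Appendix A.4.

**Theorem 4.7 (Best-of-$k$).** *Let $d(S,z)$ indicate that no expert in $S$ is correct. Fix $k\ge3$ and $\varepsilon>0$, and let $J$ be sufficiently large. In each case below, every convex method with $D$ outputs admits a distribution on which some committee of size $k$ has error at most $\varepsilon$, while a limit decision $S$ has the stated error.*

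1. *If $D\le J^{3-\varepsilon}$, the error is $\mathbb E\big(1-\frac1{k-1}\big)^{|S|}$.*
2. *If $D\le J^{t-\varepsilon}$ for an integer $1\le t\le k$, the error is $\mathbb E\,2^{-|S|/\lfloor k/t\rfloor}$.*

The first case matches Corollary 4.5 as $k$ grows with $m/k$ fixed. The second shows that, in any fixed polynomial dimension, regret $\varepsilon$ requires asking $\Omega(k\log(1/\varepsilon))$ experts. Taking $t=k$ shows that exact consistency requires $J^{k-o(1)}$ outputs.

#### 4.3.3 Majority Vote

Let the label and the answers lie in $\{-1,1\}$. We now give the method more freedom: its decision may be any function that predicts the label from all $J$ answers. This includes majority and weighted votes of committees of any size.

**Theorem 4.8 (Impossibility for Majority Vote).** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $k$ be odd and sufficiently large, and let $J\ge k^4$. Every convex method with*
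$$D\le J^{\,c\log k/\log\log k}$$
*outputs admits a distribution on which the majority vote of some $k$ experts has error at most $\varepsilon$, while a limit decision has error exactly $1/2$.*

The proof is in Appendix A.5. Every fixed polynomial dimension thus fails at some constant committee size. For $k$ of order $J^{1/4}$, the bound is $\exp(\Omega(\log^2J/\log\log J))$.

**Remark 2.** The three lower bounds also cover several convex training stages, where each loss may depend on the minimizers of earlier stages. We assume that these minimizers exist, and $D$ counts the outputs of all stages (see Appendix A.2). This includes learning a ranking and then a cardinality function, as in Montreuil et al. (2026a).

## 5 Top-$k(x)$: Reading the Number of Experts from the Scores

An adaptive system trades error against fees through the loss $d(S,z)+\lambda\beta(S)$. Our scores already specify where to stop. Let $t_\lambda$ be the total length of the intervals $I_l$ with $\lambda_l\ge\lambda$, and consult the prefix $S^\lambda=S(t_\lambda)$. Its length depends on the input, and $\lambda$ can be changed after training.

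Define the concave function
$$\Gamma(a)=\inf_{s\ge0}\,(e^{-s}+as),$$
which equals $a\ln(e/a)$ for $0<a\le1$.

**Theorem 5.1 (Adaptive Cardinality).** *Let $d$ have diminishing returns. For every distribution, policy $\pi$, price $\lambda>0$ and rule $T$,*
$$\mathbb E\big[d(S^\lambda,Z)+\lambda\beta(S^\lambda)\big]\le\mathbb E\,d(T(X),Z)+\Gamma\big(\lambda\,\mathbb E\,\beta(T(X))\big)+3\delta+3\Delta_{\Phi_\delta}(\pi).$$
*Conversely, with unit fees, the limit decision of Theorem 4.6 has error plus fees at least $\Gamma(\lambda k)-\varepsilon$.*

The proof is in Appendix A.6. The comparator's error enters with coefficient one, and only its fees incur a logarithmic factor. By the converse, no convex method covered by Theorem 4.6 improves $\Gamma$ by more than $2\varepsilon$.

## 6 Conclusion

For aggregation rules with diminishing returns, the worst-case power of convex deferral is the curve $1-e^{-m/k}$. One loss of nearly linear dimension attains it for all committee sizes, and dimension up to $(J/k)^{ck}$ does not improve it. For majority vote, polynomial dimension gives no guarantee better than chance.

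Two questions remain open. For best-of-$k$, we have not determined the exact curve beyond cubic dimension. For majority vote, our lower bound is quasi-polynomial, and we have no matching upper bound. The lower bounds concern a fixed convex method and a worst-case distribution. They do not restrict non-convex training or methods that assume a model of expert dependence.

## References

- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. Multi-class H-consistency bounds. NeurIPS, 2022.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J. Comput., 2009.
- I. Benjamini, O. Gurel-Gurevich, R. Peled. On k-wise independent distributions and Boolean functions. Preprint, 2012.
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- S. Dobzinski, J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. SODA, 2013.
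- U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.
- V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
- J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
- T. Jin et al. Unconstrained submodular maximization with modular costs. PVLDB, 2021.
- M. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: the case of coverage functions. NeurIPS, 2017.
- V. Keswani, M. Lease, K. Kenthapadi. Towards unbiased and accurate deferral to multiple experts. AIES, 2021.
- S. Liu, Y. Cao, L. Feng, B. An, L. Ong. When more experts hurt: underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.
- M. Luby, B. Veličković. On deterministic approximation of DNF. Algorithmica, 1996.
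- D. Madras, T. Pitassi, R. Zemel. Predict responsibly: improving fairness and accuracy by learning to defer. NeurIPS, 2018.
- A. Mao, M. Mohri, Y. Zhong. Principled approaches for learning to defer with multiple experts. ISAIM, 2024.
- Y. Montreuil, A. Carlier, L. X. Ng, W. T. Ooi. Why ask one when you can ask k? Learning-to-Defer to the top-k experts. ICLR, 2026a. arXiv:2504.12988.
- Y. Montreuil, A. Carlier, L. X. Ng, W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026b.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. ICML, 2020.
- G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.
- E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
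- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- S. Ross, J. Zhou, Y. Yue, D. Dey, J. A. Bagnell. Learning policies for contextual submodular prediction. ICML, 2013.
- M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.
- K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.
- R. Verma, D. Barrejón, E. Nalisnick. Learning to defer to multiple experts. AISTATS, 2023.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## A Appendix

### A.1 Proof of Theorem 4.4

The claimed inequality is linear, so it suffices to prove it conditionally on $X=x$. Let $\Delta$ be the conditional surrogate excess and $U(S)=\mathbb E[u(S,Z)\mid x]$. Define
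$$F(v)=\mathbb E\Big[\min_S\Big\{u(S,Z)+\sum_jv_j\big[u(S\cup\{j\},Z)-u(S,Z)\big]\Big\}\ \Big|\ x\Big].$$
The function $F$ is nondecreasing. For all $S$ and $T$,
$$F(\mathbf 1_T)\ge U(T),\qquad F(v)\le U(S)+\sum_jv_j\big[U(S\cup\{j\})-U(S)\big].\tag{1}$$
The first inequality holds because each term in the minimum is at least $u(S\cup T,Z)\ge u(T,Z)$. The second follows by fixing $S$. Taking $S=\mathcal A$ gives $F\le1$.

Let $G(\lambda)=\sup_{v\ge0}\{F(v)-\lambda\langle\beta,v\rangle\}\in[0,1]$, and write $G_l=G(\lambda_l)$. Then
$$G_0=0,\qquad G_l\ge U(T)-\lambda_l\beta(T),\qquad G_{l+1}\le G_l+\delta.\tag{2}$$
The first two statements follow from (1), with $S=\emptyset$ for the first. For the third, write $F-\lambda_{l+1}\langle\beta,v\rangle=(1-\delta)(F-\lambda_l\langle\beta,v\rangle)+\delta F$.

Up to a constant, the conditional risk of $\phi_\lambda$ is $\lambda\langle\beta,v_+\rangle-F(v)$. Replacing scores by their positive parts does not increase it, so we may assume $w\ge0$. Put
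$$c_l=\langle\beta,w^l\rangle,\qquad\Delta_l=G_l-F(w^l)+\lambda_lc_l\ge0.$$
Then $\sum_l\Delta_l\le\Delta$. Let $\eta=\delta+\Delta$.

**Step 1: the block sizes determine $G_l$.** Using $w^l$ as a candidate at another price gives $G(\lambda)\ge G_l-\Delta_l+(\lambda_l-\lambda)c_l$. Taking $\lambda=\lambda_{l-1}$ and $\lambda=\lambda_{l+1}$ yields
$$(1-\delta)(G_l-G_{l-1}-\Delta_l)\le\delta\lambda_lc_l\le G_{l+1}-G_l+\Delta_l .$$
Let $W_l=\sum_{i=1}^l\delta\lambda_ic_i$. Summing these inequalities and using (2), we get
$$|W_l-G_l|\le\eta\qquad(0\le l\le L).\tag{3}$$
Let $W(t)$ be the continuous function with $W(0)=0$ and slope $\lambda_l\bar\beta$ on $I_l$. It increases from $W_{l-1}$ to $W_l$ along $I_l$.

**Step 2: the ranking collects the value $W(t)$.** Let $S$ be a random committee with $\mathbb E\,U(S)=V$. Draw $j$ independently from a block $l$ with $s_l>0$. We claim that
$$\mathbb E\,U(S\cup\{j\})\ge\min\{V,G_l\}+\frac{\lambda_lc_l-\Delta_l}{s_l}.\tag{4}$$
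If $s_l\ge1$, then (1) bounds the left side below by $(1-1/s_l)V+F(w^l)/s_l$. If $s_l<1$, monotonicity and (1) with the empty set bound it below by $F(w^l)/s_l$. In both cases (4) follows from $F(w^l)=G_l+\lambda_lc_l-\Delta_l$ and $G_l\ge0$.

Let $E(t)$ be continuous, with $E(0)=0$ and slope $\Delta_l/s_l$ on $I_l$. Thus $E(t)\le\delta\Delta$. We prove by induction over unit intervals that
$$\mathbb E\,U(S(t))\ge W(t)-\eta-E(t).\tag{5}$$
This holds at $0$. Suppose it holds at an integer $i$, and call its right side $A$. Take $t\in(i,i+1]$ with $t\le t_{\rm end}$.

If $\tau_{i+1}\ge t$, the expected value remains at least $A$. If $\tau_{i+1}<t$ lies in $I_l$, then (3) gives $G_l\ge W_l-\eta\ge A$. By (4), the expected value is then at least $A+W'(\tau_{i+1})-E'(\tau_{i+1})$. Averaging over $\tau_{i+1}$ proves (5) at $t$.

**Step 3: $W$ grows at the greedy rate.** Let $U'=U(T)-\eta-\delta$. For $t\in I_l$, (2) and (3) give
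$$W(t)\ge W_{l-1}\ge G_l-\delta-\eta\ge U'-\lambda_lb.$$
As a function of the budget $c=C(t)$, $W$ has slope $\lambda_l\ge(U'-W)/b$. Hence $(U'-W)e^{c/b}$ is nonincreasing, and
$$W\ge(1-e^{-c/b})U'\ge(1-e^{-c/b})U(T)-\eta-\delta.\tag{6}$$
If $c>C(t_{\rm end})$, the final bound in (6) still holds. Indeed, $\lambda_L\beta(\mathcal A)\le\delta$, so $W_L\ge G_L-\eta\ge U(T)-\delta-\eta$.

Combining (5) and (6), the total additive loss is at most $2\eta+\delta+\delta\Delta\le3\delta+3\Delta$. ∎

### A.2 Hiding a Good Committee from a Convex Method

Throughout, $p$ has full support on a finite set $\Omega$ of outcomes. Norms and inner products are taken with respect to $p$. The first lemma is a version of the observation of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021).

**Lemma A.1.** *For a convex method with $D$ outputs, there is $g:\Omega\to\mathbb R^D$ with $\mathbb E_pg=0$ and the following property. Every minimizing sequence for $p$ is minimizing for every distribution $q$ on $\Omega$ with $\mathbb E_qg=0$.*

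*Proof.* For proper convex functions with a common domain, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Apply this at zero to the functions $p(z)\Phi(\cdot,z)$. We obtain $g$ with $\mathbb E_pg=0$ such that
$$h(z)=\inf_{w\in\mathcal W}\{\Phi(w,z)-g(z)\cdot w\}$$
is finite and satisfies $\mathbb E_ph=\inf_w\mathbb E_p\Phi(w,Z)$.

The slack $\Phi(w,z)-g(z)\cdot w-h(z)$ is nonnegative, and its $p$-mean is the excess risk under $p$. Along a minimizing sequence it therefore tends to zero for every $z$. If $\mathbb E_qg=0$, the risk under $q$ is $\mathbb E_qh$ plus the $q$-mean of the slack. The sequence is thus minimizing for $q$. ∎

The next lemma finds such a $q$ on which some committee is nearly perfect. Its first step is the duality between moment matching and sandwiching used in pseudorandomness (Bazzi, 2009).

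**Lemma A.2 (Planting).** *Let $f_1,\dots,f_M:\Omega\to[0,1]$ and $\rho_1,\dots,\rho_M:\Omega\to[0,B]$ satisfy*
$$\mathbb E_p\rho_i=1,\qquad\mathbb E_p[\rho_i\rho_j]=1\quad(i\ne j),\qquad\mathbb E_p[\rho_if_i]\ge\alpha.$$
*Let $s\ge2$ and $\kappa$ be such that $\|h\|_s\le\kappa\|h\|_2$ on the span of the functions $\rho_i-1$. Consider a convex method with $D$ outputs, put $N=D+2$, and suppose that*
$$M>\kappa^2\Big(\frac{BN}\varepsilon\Big)^{2/s}\frac{BN}{\varepsilon^2}.\tag{7}$$
*Then there are a distribution $q$ on $\Omega$ and an index $i$ with $\mathbb E_qf_i\ge\alpha-2\varepsilon$. Moreover, some limit decision at $q$ has the same error under $q$ as under $p$.*

One can always take $s=2$ and $\kappa=1$. Condition (7) then reads $M>B^2N^2/\varepsilon^3$.

*Proof.* Choose a minimizing sequence for $p$, and pass to a subsequence on which the decoded laws converge. Let $e(z)$ be the error of the limiting decision on outcome $z$. Let $\mathcal V$ be the span of $1$, $e$ and the coordinates of $g$ from Lemma A.1, so that $\dim\mathcal V\le N$.

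It suffices to find $i$ and a distribution $q$ that agrees with $p$ on $\mathcal V$ and has $\mathbb E_qf_i\ge\alpha-2\varepsilon$. Suppose there are none. By linear programming duality, for each $i$ there is $v_i\in\mathcal V$ with
$$v_i\ge f_i,\qquad\mathbb E_pv_i<\alpha-2\varepsilon.$$
In particular, $v_i\ge0$ and $\|v_i\|_1\le1$.

We first remove one set outside which all the $v_i$ are bounded. Choose a basis $(b_r)$ of $\mathcal V$ with $\|b_r\|_1=1$ and maximal determinant. By Cramer's rule, every coordinate of $v_i$ in this basis has absolute value at most $1$. Hence $v_i\le\sum_r|b_r|$. Let
$$\Omega_0=\Big\{\sum_r|b_r|\le BN/\varepsilon\Big\},\qquad\tilde v_i=v_i\mathbf 1_{\Omega_0}.$$
Markov's inequality gives $p(\Omega\setminus\Omega_0)\le\varepsilon/B$. Therefore $\mathbb E_p[\tilde v_i\rho_i]\ge\alpha-\varepsilon$, and
$$\langle\tilde v_i,\rho_i-1\rangle\ge\varepsilon.\tag{8}$$

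Let $P$ be the orthogonal projection onto the span of the $\rho_i-1$, and let $s'$ be the exponent conjugate to $s$. Since $\|\tilde v_i\|_1\le1$ and $\|\tilde v_i\|_\infty\le BN/\varepsilon$, we have $\|\tilde v_i\|_{s'}\le(BN/\varepsilon)^{1/s}$. Hölder's inequality, applied to $\|P\tilde v_i\|_2^2=\langle\tilde v_i,P\tilde v_i\rangle$, gives
$$\|P\tilde v_i\|_2\le\kappa(BN/\varepsilon)^{1/s}.$$

The functions $P\tilde v_i$ lie in a common space of dimension at most $N$. Let $P'$ be the orthogonal projection onto that space. By (8),
$$\varepsilon\le\langle P\tilde v_i,\rho_i-1\rangle\le\kappa(BN/\varepsilon)^{1/s}\,\|P'(\rho_i-1)\|_2 .$$
The functions $\rho_i-1$ are orthogonal and have squared norm at most $B$. Thus $\sum_i\|P'(\rho_i-1)\|_2^2\le BN$. Squaring the last display and summing over $i$ contradicts (7). ∎

For Remark 2, fix a sequence of stagewise minimizers under $p$ and apply Lemma A.1 to each stage. Put the coordinates of all the resulting functions $g$ into $\mathcal V$. The same minimizers then form a valid run under $q$.

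We also use a packing bound. A uniformly random $k$-subset of $\mathcal A$ meets a fixed one in at least $t$ elements with probability at most $\binom kt(k/J)^t$. Consequently, for $1\le t\le k$, a maximal family $\mathcal T$ of $k$-subsets with pairwise intersections smaller than $t$ satisfies
$$|\mathcal T|\ge\binom kt^{-1}\Big(\frac Jk\Big)^t.\tag{9}$$

### A.3 Proof of Theorem 4.6

We prove the statement with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/2$.

We need a submodular function that is close to $1$ on any prescribed collection of well-separated committees, and follows $1-e^{-|S|/k}$ away from them. Functions with one such peak go back to Nemhauser & Wolsey (1978). Dobzinski & Vondrák (2013) construct functions with many peaks whose regions of influence are disjoint. Our regions overlap, and a correction term restores submodularity.

**Construction.** Put $R=\ln(2/\varepsilon)$ and $N_0=\lceil2(R+3)/\varepsilon\rceil$. Let $\gamma\le N_0^{-2}$ be a positive constant, chosen below in terms of $\varepsilon$. Apply (9) with $t=\lceil\gamma k\rceil$. For $J/k\ge(e/\gamma)^2$, this gives a family $\mathcal T$ with pairwise intersections at most $\gamma k$ and
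$$|\mathcal T|\ge\Big(\frac{\gamma J}{ek}\Big)^t\ge(J/k)^{\gamma k/2}.$$

For $y\in[0,1/k]^J$, write $y(T)=\sum_{j\in T}y_j$ and $|y|=y(\mathcal A)$. We work in the region $|y|\le R+2$. In this region,
$$\text{fewer than }N_0\text{ sets }T\in\mathcal T\text{ have }y(T)>\varepsilon/2.\tag{10}$$
Otherwise, inclusion–exclusion would give $|y|\ge N_0\varepsilon/2-N_0^2\gamma/2>R+2$.

Let $\psi(s)=0$ on $[0,\varepsilon]$ and $\psi(s)=\varepsilon-s-\ln(1+\varepsilon-s)$ on $[\varepsilon,1]$. Then $\psi$ and $\psi'$ are continuous and nonnegative, and $\psi''=(1+\psi')^2$ for $s>\varepsilon$. Fix a smooth function $a:\mathbb R\to[0,1]$ that vanishes up to $\varepsilon/2$ and equals $1$ from $\varepsilon$ on.

An outcome is a subfamily $z\subseteq\mathcal T$. Define
$$H(y)=|y|+\sum_{T\in z}\psi(y(T)),\qquad Q(y)=\frac12\sum_{\{T,T'\}\subseteq z}a(y(T))\,a(y(T'))\,y(T\cap T')^2,$$
where the last sum runs over unordered pairs of distinct sets. Let
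$$f(y)=1-e^{-H(y)}+2\varepsilon(1-e^{-|y|})-Q(y).$$
Set $u(S,z)=\min\{1,f(\mathbf 1_S/k)\}$ if $|S|\le(R+2)k$, and $u(S,z)=1$ otherwise. Let $d=1-u$. Since $f(0)=0$, we have $d(\emptyset,z)=1$.

**Diminishing returns.** Fix $i\ne j$. Let $\mathcal N$ consist of the sets $T\in z$ that contain both $i$ and $j$ and have $y(T)>\varepsilon$. Put $n=|\mathcal N|$. Wherever the second derivative exists,
$$\partial_iH\,\partial_jH\ge\Big(1+\sum_{T\in\mathcal N}\psi'(y(T))\Big)^2\ge1+\sum_{T\in\mathcal N}\big(\psi''(y(T))-1\big)=\partial_i\partial_jH+1-n.$$
It follows that
$$\partial_i\partial_j(1-e^{-H})\le(n-1)_+\le\binom n2.\tag{11}$$

By (10), fewer than $N_0^2$ pairs contribute to $Q$ or its derivatives at any point of the region. Expand these derivatives by the product rule. Every term has a factor $y(T\cap T')\le\gamma$, except for the terms $a(y(T))a(y(T'))\mathbf 1\{i,j\in T\cap T'\}$ of $\partial_i\partial_jQ$. These exceptional terms sum to at least $\binom n2$. Hence, for a constant $C_\varepsilon$ independent of $\gamma$,
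$$0\le Q\le C_\varepsilon\gamma,\qquad|\partial_iQ|\le C_\varepsilon\gamma,\qquad\partial_i\partial_jQ\ge\binom n2-C_\varepsilon\gamma.\tag{12}$$

Choose $\gamma$ so that $C_\varepsilon\gamma\le\varepsilon^2/8$. In the region we have $2\varepsilon e^{-|y|}\ge\varepsilon^2/8$. Thus (11) and (12) give $\partial_if\ge0$ and $\partial_i\partial_jf\le0$. The first derivatives are continuous and piecewise smooth along coordinate lines. Integrating shows that $f(\mathbf 1_S/k)$ is monotone and submodular within the region. Truncation at $1$ preserves both properties.

If $R\le|y|\le R+2$, then
$$f(y)\ge(1+2\varepsilon)(1-\varepsilon/2)-\varepsilon^2/8\ge1.$$
So $u(S,z)=1$ whenever $|S|\ge Rk$. It suffices to check monotonicity and submodularity on quadruples $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. Either all four sets lie in the region, or all four have value $1$. Hence $d$ has diminishing returns.

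**The distribution.** Let $p$ include each $T\in\mathcal T$ in $z$ independently with probability $\theta=\varepsilon/N_0$.

Fix $S$ with $|S|\le Rk$. By (10), with probability at least $1-\varepsilon$ no $T\in z$ has $|S\cap T|>\varepsilon k$. In that case $H(\mathbf 1_S/k)=|S|/k$. Therefore
$$\mathbb E_p\,d(S,Z)\ge e^{-|S|/k}-3\varepsilon.\tag{13}$$
For $|S|>Rk$ the right side is negative, so (13) holds for every $S$.

If $T\in z$, then $e^{-H(\mathbf 1_T/k)}\le e^{-1-\psi(1)}\le\varepsilon$. Since $Q\le2\varepsilon(1-e^{-1})$, we get $u(T,z)\ge1-\varepsilon$.

Apply Lemma A.2 with
$$f_T=u(T,\cdot),\quad\rho_T=\mathbf 1\{T\in z\}/\theta,\quad B=1/\theta,\quad\alpha=1-\varepsilon,\quad s=2.$$
If $c\le\gamma/8$, then $N^2\le9(J/k)^{\gamma k/4}$. Condition (7) holds once $(J/k)^{\gamma k/4}>9/(\theta^2\varepsilon^3)$, which follows from $J/k\ge1/c$ for small enough $c$. The lemma gives a committee with error at most $3\varepsilon$ under $q$. Averaging (13) over the limit decision gives the second claim. ∎

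### A.4 Proof of Theorem 4.7

Take one outcome for each correctness pattern $z\in\{0,1\}^J$. Under $p$, let the experts be correct independently with probability $\theta$. Every committee $S$ then has error $(1-\theta)^{|S|}$.

Suppose $\nu$ is a distribution on $\{0,1\}^k\setminus\{0\}$ under which any $t-1$ coordinates are independent Bernoulli$(\theta)$ variables. Take $\mathcal T$ from (9), so that $|\mathcal T|=\Omega_k(J^t)$. For $T\in\mathcal T$, let $\rho_T(z)$ be the density of $\nu$ with respect to the product law, evaluated on the coordinates in $T$. Let $f_T=1-d(T,\cdot)$.

Then $\mathbb E_p[\rho_Tf_T]=1$, and $\rho_T$ is bounded independently of $J$. For $T\ne T'$, condition on the at most $t-1$ shared coordinates. The two densities become independent and each has mean $1$. Hence $\mathbb E_p[\rho_T\rho_{T'}]=1$.

Every function in the span of the $\rho_T-1$ is a polynomial of degree at most $k$ in independent Bernoulli$(\theta)$ variables. Such polynomials satisfy $\|h\|_s\le\kappa\|h\|_2$, with $\kappa$ depending only on $k$, $\theta$ and $s$ (O'Donnell, 2014, Theorem 10.21). Choose $s$ with $(t-\varepsilon)(1+2/s)<t$. For $D\le J^{t-\varepsilon}$ and large $J$, Lemma A.2 applies with accuracy $\varepsilon/2$. It gives a committee with error at most $\varepsilon$ and a limit decision with error $\mathbb E(1-\theta)^{|S|}$.

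It remains to choose $\nu$. Both choices are of a type familiar from the study of limited independence (Luby & Veličković, 1996; Benjamini et al., 2012).

**Case 1.** Let $t=3$ and $\theta=1/(k-1)$. Give the all-ones vector mass $\theta^2$ and each unit vector mass $\theta-\theta^2$. These masses sum to $1$. Each coordinate has mean $\theta$, and each product of two coordinates has mean $\theta^2$.

**Case 2.** Choose $\theta$ with $(1-\theta)^{\lfloor k/t\rfloor}=1/2$, and form $t$ disjoint groups of $\lfloor k/t\rfloor$ coordinates. Condition the product law on the event that an odd number of groups contain a one. This excludes the zero vector. Any $t-1$ coordinates miss some group, so they are independent of the conditioning event. ∎

### A.5 Proof of Theorem 4.8

We prove the statement with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/2$. We represent parity on most inputs by the sign of a low-degree polynomial, as Daniely (2016) does for halfspaces.

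Let $r$ be the largest even integer with $(2r^2)^r\le k$, so that $r=\Theta(\log k/\log\log k)$. Let $K$ be the largest even integer at most $r^2/(2\ln(2/\varepsilon))$. Put $n=\lfloor(J/k^2)^{1/r}\rfloor$. Since $J\ge k^4$, we have $n\ge J^{1/(4r)}$.

**The experts.** Under $p$, draw a uniform array $\xi\in\{-1,1\}^{K\times n}$ and an independent uniform label $Y$. For each signed multilinear monomial in $\xi$ of degree at most $r$, create $k$ experts who answer its value. This uses at most
$$2k(Kn+1)^r\le k^2n^r\le J$$
experts. The others always answer $1$. The answers determine $\xi$, so we identify outcomes with pairs $(\xi,Y)$. Under $p$, every prediction rule has error $1/2$.

**The committees.** For $i=(i_1,\dots,i_K)\in\{1,\dots,n\}^K$, set
$$\sigma_i=\sum_{h=1}^K\xi_{h,i_h},\qquad\chi_i=\prod_{h=1}^K\xi_{h,i_h},\qquad P_i=\pm\prod_{\substack{a\text{ odd}\\|a|<r}}(\sigma_i-a).$$
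The sum $\sigma_i$ is even. On the range $|\sigma_i|\le r$, both $\chi_i$ and $P_i$ change sign whenever $\sigma_i$ increases by $2$. Choose the sign of $P_i$ so that they agree there. Hoeffding's inequality gives
$$\Pr(\operatorname{sign}P_i\ne\chi_i)\le2e^{-r^2/(2K)}\le\varepsilon.$$

Write each of the $r$ factors of $P_i$ as a sum of $K+|a|$ terms, each a variable or $\pm1$. Expand without collecting terms. This expresses $P_i$ as a sum of an odd number $k_0\le(K+r)^r\le k$ of signed monomials of degree at most $r$.

Assign a distinct expert to each term. Add $(k-k_0)/2$ pairs of experts with constant answers $1$ and $-1$. There are enough copies, because the committee has only $k$ members. The resulting committee $T_i$ has majority vote $\operatorname{sign}P_i$.

**Planting.** Let $f_i$ indicate that this vote is correct, and let $\rho_i=1+Y\chi_i$. The functions $Y\chi_i$ are orthonormal with mean zero, and $\mathbb E_p[\rho_if_i]\ge1-\varepsilon$. There are $M=n^K\ge J^{K/(4r)}$ indices.

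For large $k$ and $D\le J^{K/(10r)}$, we have $M>4(D+2)^2/\varepsilon^3$. Lemma A.2, with $B=s=2$, gives a distribution on which some $T_i$ has error at most $3\varepsilon$ and a limit decision has error $1/2$. Finally, $K/r=\Theta_\varepsilon(\log k/\log\log k)$. ∎

### A.6 Proof of Theorem 5.1

Condition on $X=x$ and use the notation of Appendix A.1. On $I_l$, the function $W(t)-\lambda C(t)$ has slope $(\lambda_l-\lambda)\bar\beta$. It is therefore maximized at $t_\lambda$.

Let $T$ be nonempty and $s\ge0$. Apply (6) with $b=\beta(T)$ and $c=s\beta(T)$. Since $U(T)\le1$,
$$W(t_\lambda)-\lambda C(t_\lambda)\ge U(T)-e^{-s}-s\lambda\beta(T)-\eta-\delta.$$
Optimizing over $s$ and using (5) gives
$$\mathbb E\big[U(S^\lambda)-\lambda\beta(S^\lambda)\big]\ge U(T)-\Gamma(\lambda\beta(T))-3\delta-3\Delta.$$
For empty $T$, the same inequality follows by comparing with $t=0$. Subtract both sides from $\mathbb E[d(\emptyset,Z)\mid x]$, integrate over $x$, and apply Jensen's inequality to $\Gamma$. This proves the upper bound.

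For the converse, the limit decision of Theorem 4.6 has error plus fees at least
$$\mathbb E\big[e^{-|S|/k}+\lambda|S|\big]-\varepsilon\ \ge\ \Gamma(\lambda k)-\varepsilon.$$
∎
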